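# Sharp growth thresholds outside a bounded feasible set for the self-adaptive double inertial Tseng method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pakkaranang's self-adaptive double inertial Tseng method evaluates the operator outside the feasible set, although Lipschitz continuity is postulated only on that set. For bounded feasible sets, we determine how fast the operator may grow outside. We consider solvable problems whose operator is pseudomonotone on the set, Lipschitz on bounded sets and sequentially weakly continuous, under a parameter condition weaker than the original one. If the operator norm has exact order $r^2\exp(c\sqrt{\ln r})$ at distance $r$, the method converges weakly from every start if and only if $c^2<8\ln(1/(\mu\zeta(1+\beta)))$. Here $\mu$, $\zeta$ and $\beta$ are the step-size, relaxation and inertial parameters. If only the upper bound is assumed, $\zeta(1+\beta)$ is replaced in the critical constant by a peak gain of the inertial recursion. For a polynomial operator that is monotone on $\mathbb R^n$, global convergence holds exactly when the operator is affine. We also show that the method, as printed, diverges from all three starting points of the original paper's cubic test problem.

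**KEYWORDS** Double inertia, Growth condition, Self-adaptive step-size, Tseng's extragradient method, Variational inequalities

**MSC CLASSIFICATION** 47J25, 47J20, 47H05, 65K15

## 1 | INTRODUCTION

Let $\mathcal E\neq\{0\}$ be a real Hilbert space. Throughout, $\mathcal D\subset\mathcal E$ is nonempty, closed, convex and **bounded**, and $R\ge1$ bounds the norms of its points. Given $\mathcal P:\mathcal E\to\mathcal E$, we study the problem

$$\text{find }u^*\in\mathcal D\text{ with }\langle\mathcal P(u^*),v-u^*\rangle\ge0\text{ for every }v\in\mathcal D.\tag{VIP}$$

Our convergence statements use four conditions.

- **(A1)** The solution set $\Omega$ is nonempty.
- **(A2)** For $x,y\in\mathcal D$, $\langle\mathcal P(x),y-x\rangle\ge0$ implies $\langle\mathcal P(y),y-x\rangle\ge0$.
- **(A3)** $\mathcal P$ is Lipschitz on each bounded subset of $\mathcal E$.
- **(A4)** $\mathcal P$ is sequentially weakly continuous.

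Tseng's method [2] needs one projection per iteration. The step-size rule of Yang and Liu [3] lets it run without a line search and without knowledge of a Lipschitz constant. Boţ, Sedlmayer and Vuong [4] combined this rule with inertia and relaxation. Pakkaranang [1] uses two inertial parameters $\alpha\in[0,1)$ and $\beta\in[0,1]$, a relaxation parameter $\zeta\in(0,1)$ and a step-size parameter $\mu\in(0,1)$.

The Lipschitz hypothesis of [1] is stated on $\mathcal D$ only, but the proofs apply it at extrapolated points outside $\mathcal D$. The distinction already matters in [1, Example 4.2], which treats a cubic operator on a box.

Several methods dispense with global Lipschitz continuity. For locally Lipschitz monotone operators, one can backtrack [2, 5] or use a different iteration [6–8]. The extragradient method of [9] handles generalized smoothness by adding a step-size bound that involves the operator norm. Closest to our setting, Wang, Liu and Yang [10] analyze a self-adaptive Tseng method for a class of non-Lipschitz operators. Uniform continuity on $\mathcal E$, the usual substitute for the Lipschitz condition, forces at most linear growth. We know of no published answer to the following question.

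*How fast may the operator grow outside a bounded feasible set before the unmodified self-adaptive method fails, and how does the answer depend on inertia?*

We always assume the parameter condition of Cortild and Peypouquet [11],

$$(1-\zeta)\alpha(1+\alpha)+\zeta\beta(1+\beta)<\frac{1-\zeta}{\zeta}(1-\alpha)^2.\tag{1.1}$$

It follows from the conditions $\zeta\le\frac12$ and $\zeta[1-\alpha+2\alpha^2+\beta(1+\beta)]\le(1-\alpha)^2$ of [1], because $1-\alpha+2\alpha^2>\alpha(1+\alpha)$ and $\zeta\le1-\zeta$.

For $c\ge0$ and $r\ge1$, put

$$\ell_c(r)=r\,e^{c\sqrt{\ln r}},\qquad\Phi_c(r)=r^2e^{c\sqrt{\ln r}}.$$

We consider upper and lower growth conditions:

$$(\mathrm U_c)\quad\limsup_{\|x\|\to\infty}\frac{\|\mathcal P(x)\|}{\Phi_c(\|x\|)}<\infty,\qquad\qquad(\mathrm L_c)\quad\liminf_{\|x\|\to\infty}\frac{\|\mathcal P(x)\|}{\Phi_c(\|x\|)}>0.$$

Let $h=\zeta(1+\beta)$. Section 2 defines a peak gain $\Gamma\in[h,1]$ that depends only on $\alpha,\beta,\zeta,\mu$. Set

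$$c_\Gamma=\sqrt{8\ln\frac1{\mu\Gamma}}\ \le\ c_h=\sqrt{8\ln\frac1{\mu h}}.$$

Under (A1)–(A4) and (1.1), we answer the question as follows.

1. Condition $(\mathrm U_c)$ with $c<c_\Gamma$ gives weak convergence from every start (Theorem 3.4). In particular, quadratic growth is always allowed. The constant $c_\Gamma$ cannot be increased (Theorem 3.7).
2. Condition $(\mathrm L_c)$ with $c\ge c_h$ gives divergence from all sufficiently distant starts $u_{-1}=u_0$. This holds for *every* such operator and *every* bounded feasible set (Theorem 3.5).
3. If both $(\mathrm U_c)$ and $(\mathrm L_c)$ hold, global convergence is equivalent to $c<c_h$ (Theorem 3.6).

The exponent two has a simple explanation. Far from $\mathcal D$, a step that is too long by a large factor $t$ multiplies the norm of the iterate by about $ht$ and the step-size by $\mu/t$. Their product therefore shrinks by about $\mu h$, whatever $t$ is. Under quadratic growth, this product controls the next value of $t$.

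Section 2 studies the linear part of the iteration. Section 3 proves the thresholds and applies them to polynomial operators. Section 4 treats examples, including the test problem of [1].

## 2 | PRELIMINARIES

The metric projection satisfies $\langle y-P_{\mathcal D}y,x-P_{\mathcal D}y\rangle\le0$ for all $x\in\mathcal D$.

**Lemma 2.1** (Opial [12]). *Let $\Omega\subset\mathcal E$ be nonempty. Suppose that $\|u_k-u^*\|$ converges for each $u^*\in\Omega$ and that all weak sequential cluster points of $\{u_k\}$ lie in $\Omega$. Then $\{u_k\}$ converges weakly to a point of $\Omega$.*

For arbitrary inputs $q_k$, consider

$$w_k=u_k+\beta d_k,\qquad u_{k+1}=(1-\zeta)(u_k+\alpha d_k)+\zeta q_k,\qquad d_k=u_k-u_{k-1}.\tag{2.1}$$

We call $S_k=(u_k,u_{k-1})$ the state. Put

$$\theta=(1-\zeta)\alpha+\zeta\beta<1,\qquad\lambda=\frac\beta{1+\beta},\qquad\eta=\theta-\lambda.$$

Since $d_{k+1}=\theta d_k-\zeta(w_k-q_k)$ and $(1+\beta)d_k=w_k-u_{k-1}$, we have

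$$u_k=(1-\lambda)w_k+\lambda u_{k-1},\qquad w_{k+1}=(1-h+\eta)w_k-\eta u_{k-1}+hq_k.\tag{2.2}$$

The next lemma is the standard inertial energy estimate [1, 11, 13], written for arbitrary inputs.

**Lemma 2.2.** *There are constants $b,\kappa>0$ such that*

$$Q(S_k)=(1-\theta)\Big\|u_k+\frac\theta{1-\theta}d_k\Big\|^2+b\|d_k\|^2$$

*satisfies, for every state and every input,*

$$Q(S_{k+1})\le Q(S_k)-\kappa\|d_k\|^2+\zeta(\|q_k\|^2-\|w_k\|^2).\tag{2.3}$$

*In particular, $\zeta\|w_k\|^2\le Q(S_k)$.*

*Proof.* Let $\rho=(1-\zeta)(1-\alpha)/\zeta$ and $b=\rho-\theta/(1-\theta)$. Then
$$Q(S_k)=\|u_k\|^2-\theta\|u_{k-1}\|^2+\rho\|d_k\|^2.$$
With $s_k=u_k+\alpha d_k$, we have

$$\begin{aligned}
\|u_{k+1}\|^2&=(1-\zeta)\|s_k\|^2+\zeta\|q_k\|^2-\tfrac{1-\zeta}\zeta\|d_{k+1}-\alpha d_k\|^2,\\
\|s_k\|^2&=(1+\alpha)\|u_k\|^2-\alpha\|u_{k-1}\|^2+\alpha(1+\alpha)\|d_k\|^2,\\
\|d_{k+1}-\alpha d_k\|^2&\ge(1-\alpha)\|d_{k+1}\|^2-\alpha(1-\alpha)\|d_k\|^2.
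\end{aligned}$$

The second identity also holds with $(w_k,\beta)$ in place of $(s_k,\alpha)$. These relations give (2.3), with $\kappa$ equal to the right side of (1.1) minus its left side.

The input $q_k=w_k$ leaves $u_k+\theta d_k/(1-\theta)$ unchanged and gives $d_{k+1}=\theta d_k$. Hence (2.3) yields $b(1-\theta^2)\ge\kappa$, so $b>0$. The input $q_k=0$ gives the last assertion. □

**Definition 2.3.** The *peak gain* $\Gamma$ is the supremum of $\|w_j\|$ over all $j\ge1$ and all solutions of (2.1), in any real Hilbert space, such that

$$u_{-1}=u_0=0,\qquad\|q_0\|=1,\qquad\|q_i\|\le\mu\|w_i\|\quad(i\ge1).$$

**Lemma 2.4.** *We have $h\le\Gamma\le1$. Moreover, $\Gamma=h$ if $\eta\le0$, and $\Gamma>h$ if $\eta>h(1-\mu)$.*

*Proof.* For the sequences in the definition, $\|w_1\|=h$. Also $\zeta\|w_j\|^2\le Q(S_j)\le Q(S_1)\le\zeta$ by Lemma 2.2. Thus $h\le\Gamma\le1$.

Next, $1-h+\eta=(1-h)/(1+\beta)+(1-\zeta)\alpha\ge0$. If $\eta\le0$, both formulas in (2.2) are convex combinations. Then $\max\{\|w_k\|,\|u_{k-1}\|\}$ is nonincreasing for $k\ge1$, and $\Gamma=h$.

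Finally, the choice $q_1=\mu w_1$ gives $\|w_2\|=h(1+\eta-h(1-\mu))$. □

The following construction adapts the extremal norms of Rota and Strang [14].

**Lemma 2.5.** *For each $\Gamma'>\Gamma$ there are a norm $N$ on $\mathcal E\times\mathcal E$, equivalent to the product norm, and a constant $\varrho\in(0,1)$ such that every solution of (2.1) satisfies*

$$\|w_k\|\le N(S_k),\qquad N(S_{k+1})\le\varrho N(S_k)+\Gamma'\big(\|q_k\|-\mu\|w_k\|\big)_+.$$

*Proof.* Start (2.1) at $S_0=S$ and use inputs $q_i=K_iw_i$, where the $K_i$ are linear operators of norm at most $\mu$. Every input with $\|q_i\|\le\mu\|w_i\|$ has this form. Let $N_0(S)$ be the supremum of $\|w_j\|$ over $j\ge0$ and all such operator sequences. It is a supremum of seminorms, and Lemma 2.2 gives $N_0\le N_1:=\sqrt{Q/\zeta}$. Define
$$N=N_0+(\Gamma'-\Gamma)N_1.$$

Suppose that $\|q_k\|\le\mu\|w_k\|$. Then $N_0$ does not increase. By (2.3), $Q$ decreases by at least $\kappa\|d_k\|^2+\zeta(1-\mu^2)\|w_k\|^2$, which is at least a fixed positive fraction of $Q(S_k)$. Since $N_0\le N_1$, it follows that $N(S_{k+1})\le\varrho N(S_k)$ for a fixed $\varrho<1$.

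An input $q$ applied to the zero state produces a state with $N_0\le\Gamma\|q\|$ and $N_1\le\|q\|$, hence $N\le\Gamma'\|q\|$. For a general input, write $q_k=q'+q''$ with $\|q'\|\le\mu\|w_k\|$ and $\|q''\|=(\|q_k\|-\mu\|w_k\|)_+$. Linearity and the triangle inequality finish the proof. □

## 3 | MAIN RESULTS

> **Algorithm 1** (Self-adaptive double inertial Tseng method [1])
>
> **Input:** $u_{-1},u_0\in\mathcal E$, $\gamma_0>0$, and numbers $p_k\ge0$ with $\Lambda:=\prod_k(1+p_k)<\infty$.
>
> For $k=0,1,\dots$, compute
> $$\begin{aligned}
> s_k&=u_k+\alpha(u_k-u_{k-1}),& w_k&=u_k+\beta(u_k-u_{k-1}),\\
> v_k&=P_{\mathcal D}(w_k-\gamma_k\mathcal P(w_k)),& q_k&=v_k+\gamma_k[\mathcal P(w_k)-\mathcal P(v_k)],\\
> u_{k+1}&=(1-\zeta)s_k+\zeta q_k,& \gamma_{k+1}&=\min\Big\{(1+p_k)\gamma_k,\ \frac{\mu\|w_k-v_k\|}{\|\mathcal P(w_k)-\mathcal P(v_k)\|}\Big\}.
> \end{aligned}$$
> The quotient is $+\infty$ when its denominator vanishes.

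**Note 1.** The choice $p_k=0$ is Algorithm 2 of [1], and general $p_k$ gives its multiplicative rule (3.4). We omit the stopping test $w_k=v_k$, which is never met in our divergence results. The method is called *globally convergent* if $\{u_k\}$ converges weakly to a point of $\Omega$ for all inputs.

Define

$$t_k=\frac{\gamma_k\|\mathcal P(w_k)-\mathcal P(v_k)\|}{\|w_k-v_k\|},\qquad\tau_k=\ln\max\{1,t_k/\mu\},$$

with $t_k=0$ if $w_k=v_k$. Then

$$\|q_k-v_k\|=t_k\|w_k-v_k\|,\qquad\gamma_{k+1}\le(1+p_k)e^{-\tau_k}\gamma_k.\tag{3.1}$$

Call $k$ a *record* if $\|w_k\|\ge\max\{R,\|u_{-1}\|,\|w_0\|,\dots,\|w_{k-1}\|\}$. At a record, (2.2) together with $h\le1$ and $|\eta|<1$ gives

$$\|u_k\|,\|u_{k-1}\|\le\|w_k\|,\qquad\big\|w_{k+1}-h\gamma_k[\mathcal P(w_k)-\mathcal P(v_k)]\big\|\le4\|w_k\|.\tag{3.2}$$

We first reduce convergence to boundedness, along the usual lines [1, 4].

**Lemma 3.1.** *Assume (A1)–(A4). If $\{w_k\}$ is bounded, then $\{u_k\}$ converges weakly to a point of $\Omega$.*

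*Proof.* Let $L>0$ be a Lipschitz constant on a ball containing $\mathcal D$ and all $w_k$. Then $\gamma_k\ge\min\{\gamma_0,\mu/L\}$. By (3.1), $\sum\tau_k<\infty$, so $\limsup t_k\le\mu$. The projection inequality gives

$$\langle w_k-q_k,v_k-x\rangle\ge\gamma_k\langle\mathcal P(v_k),v_k-x\rangle\qquad(x\in\mathcal D).\tag{3.3}$$

For $x=u^*\in\Omega$, the right side is nonnegative by (A2). Expanding the squares around $v_k$, we obtain

$$\|q_k-u^*\|^2\le\|w_k-u^*\|^2-(1-t_k^2)\|w_k-v_k\|^2.$$

Apply Lemma 2.2 to the sequences translated by $u^*$. The energy is nonnegative and eventually nonincreasing, and $d_k$, $w_k-v_k$ and $w_k-q_k$ tend to zero. Consequently $\|u_k-u^*\|$ converges.

Let $u_k\rightharpoonup\hat u$ along a subsequence, to which we now restrict. Then $v_k\rightharpoonup\hat u\in\mathcal D$, and (3.3) gives $\liminf\langle\mathcal P(v_k),y-v_k\rangle\ge0$ for every $y\in\mathcal D$.

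Suppose that $\langle\mathcal P(\hat u),y-\hat u\rangle<0$ for some $y\in\mathcal D$. For $x=\hat u+s(y-\hat u)$ with $0<s<1$, write

$$\langle\mathcal P(v_k),x-v_k\rangle=\langle\mathcal P(v_k),y-v_k\rangle+(1-s)\langle\mathcal P(v_k),\hat u-y\rangle.$$

By (A4), this is eventually positive. Hence $\langle\mathcal P(x),x-v_k\rangle\ge0$ by (A2), and in the limit $\langle\mathcal P(x),y-\hat u\rangle\ge0$. Letting $s\downarrow0$ gives a contradiction. Thus $\hat u\in\Omega$, and Lemma 2.1 applies. □

For $\nu\in(0,1)$, a *$\nu$-majorant from index $j$* is a sequence $\{V_k\}_{k\ge j}$ such that

$$V_j\ge e,\qquad V_{k+1}=(1-\nu+\nu e^{\tau_k})V_k,\qquad\|w_k\|\le V_k\quad(k\ge j).$$

The next lemma uses the boundedness of $\mathcal D$ and no property of $\mathcal P$.

**Lemma 3.2.** *Let $\mu\Gamma<\nu<1$. There is a constant $C$ such that, for every $j$, each value $V_j\ge C(1+\|u_j\|+\|u_{j-1}\|)$ generates a $\nu$-majorant.*

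*Proof.* Apply Lemma 2.5 with $\Gamma'=\nu/\mu$. By (3.1),

$$\|q_k\|\le R+t_k(\|w_k\|+R)\le\mu\|w_k\|+2R+(t_k-\mu)_+(\|w_k\|+R).$$

Choose $C\ge e$ so that $V_j\ge N(S_j)+R$ and $(1-\varrho)V_j\ge(2\Gamma'+1)R$. The sequence $V_k$ is nondecreasing. If $N(S_k)+R\le V_k$, then

$$N(S_{k+1})+R\le\varrho V_k+(2\Gamma'+1)R+\Gamma'(t_k-\mu)_+V_k\le\big(1+\nu(e^{\tau_k}-1)\big)V_k=V_{k+1}.$$

The claim follows by induction. □

**Lemma 3.3.** *Assume (A3) and $(\mathrm U_c)$, and let $\{V_k\}$ be a $\nu$-majorant from index $j$. Then $\{w_k\}$ is bounded in each of the following cases:*

*(i) $c^2<8\ln(1/\nu)$;*

*(ii) $\gamma_j\ell_c(V_j)\le M$ and $V_j\ge V^*(M)$, where $M>0$ is arbitrary and $V^*(M)$ is a suitable constant independent of $j$.*

*Proof.* There is $A>0$ such that

$$\|\mathcal P(w)-\mathcal P(v)\|\le A\,\ell_c(\max\{1,\|w\|\})\,\|w-v\|\qquad(w\in\mathcal E,\ v\in\mathcal D).$$

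For large $\|w\|$ this follows from $(\mathrm U_c)$ and $\|w-v\|\ge\|w\|/2$. For the remaining $w$ it follows from (A3). For $k\ge j$, put

$$a_k=\ln V_k,\qquad T_k=\sum_{i=j}^{k-1}\tau_i-\ln\frac{A\Lambda\gamma_jV_k}\mu,\qquad x_k=c\sqrt{a_k}-T_k.$$

By (3.1), $t_k/\mu\le A\gamma_k\ell_c(V_k)/\mu\le e^{x_k}$, so $\tau_k\le(x_k)_+$. If some $x_k\le0$, these three sequences are constant from that index on, and we are done. Assume therefore that all $x_k>0$.

Write $\delta=\ln(1/\nu)$. The increments of $T_k$ are

$$\Delta T_k=\psi(\tau_k),\qquad\psi(\tau)=-\ln\big(\nu+(1-\nu)e^{-\tau}\big)\in[0,\delta).$$

The function $\tau(\delta-\psi(\tau))/\psi(\tau)$ is continuous on $(0,\infty)$ and has finite limits at both ends. Let $C_0$ be its supremum. Then $\delta\tau\le(\tau+C_0)\psi(\tau)$ for all $\tau\ge0$, and so

$$0\le a_{k+1}-a_k\le\tau_k\le\frac{x_k+C_0}{\delta}\,\Delta T_k,\qquad\sqrt{a_{k+1}}-\sqrt{a_k}\le\frac{x_k+C_0}{2\delta\sqrt{a_k}}\,\Delta T_k.\tag{3.4}$$

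Since $x_k\le c\sqrt{a_k}-T_j$ and $a_k\ge1$, the last fraction is bounded. Thus $a_k=O(1+T_k^2)$, and it suffices to rule out $T_k\to\infty$.

(i) Suppose that $T_k\to\infty$, and let $y=\limsup\sqrt{a_k}/T_k<\infty$. Then $\limsup(x_k+C_0)/T_k\le cy-1$. Because $0\le\Delta T_i\le\delta$, we have $\sum_{i=j}^{k-1}T_i\Delta T_i=\frac12T_k^2+O(T_k)$. Summing the first estimate in (3.4) gives

$$2\delta y^2\le cy-1.$$

This inequality has no real solution when $c^2<8\delta$.

(ii) Here $x_j\le M':=\max\{0,\ln(A\Lambda M/\mu)\}$. Choose $V^*(M)\ge e$ with $\delta\sqrt{\ln V^*(M)}\ge c(M'+C_0)$. Whenever $x_k\le M'$, (3.4) gives $x_{k+1}\le x_k-\frac12\Delta T_k$. By induction, $0<x_k\le M'-\frac12(T_k-T_j)$ for all $k\ge j$. Hence $T_k$ is bounded. □

**Theorem 3.4.** *Assume (1.1), (A1)–(A4), and $(\mathrm U_c)$ for some $c<c_\Gamma$. Then Algorithm 1 is globally convergent on the bounded set $\mathcal D$.*

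*Proof.* Choose $\nu\in(\mu\Gamma,1)$ with $c^2<8\ln(1/\nu)$. Apply Lemmas 3.2, 3.3(i) and 3.1 in turn. □

Both of our lower bounds use an elementary implication. If $c^2=8\delta$ and $Y>0$, then

$$r\ge e^{\delta k^2/2}\ \text{ and }\ \gamma r\ge Ye^{-\delta k}\quad\Longrightarrow\quad\gamma\ell_c(r)\ge Ye^{\delta k},\tag{3.5}$$

because $c\sqrt{\ln r}\ge2\delta k$.

**Theorem 3.5.** *Assume (1.1). Let $\mathcal P$ be bounded on the bounded set $\mathcal D$ and satisfy $(\mathrm L_c)$ with $c\ge c_h$. For each $\gamma_0>0$ there is $r^*$ such that $\|u_0\|\ge\max\{r^*,\|u_{-1}\|\}$ implies*

$$\|w_k\|\ge\|u_0\|\,(\mu h)^{-k^2/2}\quad(k\ge0),\qquad\|u_k\|\to\infty.$$

*Proof.* We may take $c=c_h$, so that $c^2=8\delta$ with $e^{-\delta}=\mu h$. Put

$$r_k=\|w_k\|,\qquad X_k=\gamma_k\|\mathcal P(w_k)-\mathcal P(v_k)\|/r_k,\qquad Y=\gamma_0r_0/2.$$

By $(\mathrm L_c)$, there is $a>0$ such that $X_k\ge a\gamma_k\ell_c(r_k)$ whenever $r_k\ge r^*$, provided $r^*$ is large. Note that $r_0\ge(1+\beta)\|u_0\|-\beta\|u_{-1}\|\ge\|u_0\|$. Enlarge $r^*$ so that $r_0\ge r^*$ implies

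$$haY\ge8e^{\delta/2},\qquad\frac{2R}{r_0}+\frac4{haY(1-e^{-\delta})}\le\frac12.\tag{3.6}$$

We show by induction that each $k$ is a record and that

$$r_k\ge2^kr_0e^{\delta k^2/2},\qquad\gamma_kr_k\ge Ye^{-\delta k}.\tag{3.7}$$

This holds for $k=0$. Suppose that it holds up to $k$. By (3.5), $X_i\ge aYe^{\delta i}$ for $i\le k$. Then (3.2) and (3.6) give

$$r_{k+1}\ge(hX_k-4)r_k\ge\tfrac12hX_kr_k\ge2e^{\delta(k+1/2)}r_k.$$

So $k+1$ is a record and satisfies the first inequality of (3.7).

For $i\le k$ we have $t_i\ge X_i/2>\mu$. Hence the quotient is active in the step-size rule, and $\gamma_{i+1}\ge\mu\gamma_i(1-R/r_i)/X_i$. It follows that

$$\gamma_{i+1}r_{i+1}\ge\mu h\Big(1-\frac R{r_i}\Big)\Big(1-\frac4{hX_i}\Big)\gamma_ir_i.$$

By (3.6), $\sum_{i\le k}(R/r_i+4/(hX_i))\le\frac12$. The product of all the factors in parentheses is therefore at least $\frac12$, which completes the induction.

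Finally, (2.2) and (3.2) give $\|u_k\|\ge(r_k-r_{k-1})/2\ge r_k/4$ for $k\ge1$. □

Since the quotient is active at every step of this proof, Theorem 3.5 also holds for the additive rule (3.3) of [1].

**Theorem 3.6.** *Assume (1.1), (A1)–(A4), and both $(\mathrm U_c)$ and $(\mathrm L_c)$. Then Algorithm 1 is globally convergent on the bounded set $\mathcal D$ if and only if*

$$c^2<8\ln\frac1{\mu\zeta(1+\beta)}.$$

*Proof.* Necessity is Theorem 3.5. For sufficiency, let $c<c_h$ and suppose that $\{w_k\}$ is unbounded. Then there are infinitely many records $j$, and $\|w_j\|\to\infty$ along them.

Fix $\nu_0\in(\mu\Gamma,1)$. By (3.2) and Lemma 3.2, the value $V_j=3C\|w_j\|$ generates a $\nu_0$-majorant from each record $j$. Lemma 3.3(ii) forces $\gamma_j\ell_c(3C\|w_j\|)\to\infty$ along the records, since otherwise $\{w_k\}$ would be bounded.

The ratio $\ell_c(3Cr)/\ell_c(r)$ is bounded for $r\ge1$. Thus $\gamma_j\ell_c(\|w_j\|)\to\infty$, and $(\mathrm L_c)$ gives $t_j\to\infty$ along the records. By (3.2),

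$$\|w_{j+1}\|=(h+o(1))\,t_j\|w_j\|.\tag{3.8}$$

In particular, the successor of each sufficiently late record is a record. Hence all large indices are records, and (3.8) holds along the whole sequence.

Choose $\nu\in(\mu h,1)$ with $c^2<8\ln(1/\nu)$. By (3.8), $\|w_{k+1}\|\le\nu e^{\tau_k}\|w_k\|$ for all large $k$. So $V_j=\|w_j\|$ generates a $\nu$-majorant when $j$ is large, and Lemma 3.3(i) gives a contradiction. Therefore $\{w_k\}$ is bounded, and Lemma 3.1 applies. □

If $\Gamma=h$, the two thresholds coincide. If $\Gamma>h$, momentum can carry the iterate farther out during steps that do not reduce the step-size. An operator of irregular growth can exploit this fully.

**Theorem 3.7.** *Assume (1.1), let $c>c_\Gamma$, and fix $\gamma_0$ and $\{p_k\}$. There are $n$ and an operator $\mathcal P$ on $\mathbb R^n$ that equals the identity on the closed unit ball $\mathcal D$, satisfies (A1)–(A4) and $(\mathrm U_c)$, and gives Algorithm 1 an unbounded orbit.*

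*Proof.* Put $\delta=c^2/8$, so that $\mu\Gamma>e^{-\delta}$.

**Step 1: a finite profile.** Choose a sequence $(\bar u_i,\bar w_i,\bar q_i)$ as in Definition 2.3 and an index $J\ge1$ such that $H=\|\bar w_J\|$ satisfies $\mu H>e^{-\delta}$. Identify the span of $\bar q_0,\dots,\bar q_{J-1}$ with $\mathbb R^n$. For $1\le i<J$, write $\bar q_i=K_i\bar w_i$ with matrices $\|K_i\|\le\mu$.

The vectors $\bar w_1,\dots,\bar w_J$ are polynomials in the entries of these matrices. The polynomials are nonzero and pairwise distinct: if every $K_i=sI$, then $\bar w_i$ has leading term $h^is^{i-1}\bar q_0$. After a small perturbation of the matrices, we may therefore assume that $\|K_i\|<\mu$, that $\bar w_1,\dots,\bar w_J$ are nonzero and distinct, and that still $\mu H>e^{-\delta}$.

**Step 2: the orbit.** Set $\mathcal P(x)=x$ on $\mathcal D$, and start from $u_{-1}=u_0$ of large norm. We prescribe $\mathcal P(w_k)$ successively, in blocks of length $J$. For block $m\ge0$, put

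$$r_m=\|w_{mJ}\|,\qquad X_m=\gamma_{mJ}\ell_c(r_m),\qquad\sigma_m=X_mr_m,$$

and prescribe

$$\mathcal P(w_{mJ+i})=\sigma_m\bar q_i/\gamma_{mJ+i}\qquad(0\le i<J).\tag{3.9}$$

Let $C_1=1+\max\{\|\bar u_J\|,\|\bar u_{J-1}\|\}/H$. Suppose that $\|u_{mJ}\|,\|u_{mJ-1}\|\le C_1r_m$, as is true for $m=0$. Below, $o(1)$ denotes a quantity that tends to zero as $\min\{r_m,X_m\}\to\infty$, uniformly in $m$.

Since $\|v_k\|\le1$ and $\gamma_k\le\Lambda\gamma_0$, we have $q_{mJ+i}=\sigma_m\bar q_i+O(1)$. The linearity of (2.1) gives

$$u_{mJ+i}=\sigma_m(\bar u_i+o(1)),\qquad w_{mJ+i}=\sigma_m(\bar w_i+o(1))\qquad(0\le i\le J).\tag{3.10}$$

At the first step of the block, $t_{mJ}=(1+o(1))X_m$, so

$$\gamma_{mJ+1}=(\mu+o(1))\gamma_{mJ}/X_m=(\mu+o(1))/\ell_c(r_m).$$

At the other steps, $t_{mJ+i}=\|\bar q_i\|/\|\bar w_i\|+o(1)<\mu$, so the step-size does not decrease. Consequently, once $r_m$ and $X_m$ exceed a fixed constant, the bound involving $C_1$ passes to block $m+1$, and

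$$r_{m+1}\ge\tfrac12HX_mr_m,\qquad\gamma_{(m+1)J}\,r_{m+1}\ge(\mu H+o(1))\gamma_{mJ}r_m\ge e^{-\delta}\gamma_{mJ}r_m.$$

Take $r_0$, and hence $Y=\gamma_0r_0$, sufficiently large. Induction with (3.5) now yields, for all $m$,

$$r_m\ge r_0e^{\delta m^2/2},\qquad\gamma_{mJ}r_m\ge Ye^{-\delta m},\qquad X_m\ge Ye^{\delta m}.$$

**Step 3: the operator.** By (3.10), the points $w_{mJ+1},\dots,w_{mJ+J}$ are distinct and have norms comparable to $\sigma_m$. The ratios $\sigma_0/r_0$ and $\sigma_{m+1}/\sigma_m$ are uniformly large when $Y$ is large. Hence all the $w_k$ are distinct, have norm greater than $2$, and tend to infinity in norm. In particular, (3.9) is consistent.

Let $f_k$ be the value prescribed at $w_k$. Then $\|f_{mJ}\|=\Phi_c(r_m)$. For $k=mJ+i$ with $1\le i<J$,

$$\|f_k\|\le\mu\|w_k\|/\gamma_{mJ+1}\le2\|w_k\|\ell_c(r_m)\le2\Phi_c(\|w_k\|).$$

Choose Lipschitz functions $\varphi_k:\mathbb R^n\to[0,1]$ with $\varphi_k(w_k)=1$, supported in pairwise disjoint balls of radius at most $1$ about the points $w_k$. Define

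$$\mathcal P(x)=x+\sum_k\varphi_k(x)(f_k-x).$$

Only finitely many terms are nonzero on any bounded set, so (A3) and (A4) hold. Conditions (A1) and (A2) hold because $\mathcal P$ is the identity on $\mathcal D$. The bounds on $f_k$ give $(\mathrm U_c)$. Algorithm 1 reproduces the unbounded orbit of Step 2. □

**Corollary 3.8.** *Assume (1.1). Let $\mathcal P:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree $p$ that is pseudomonotone on the compact convex set $\mathcal D$. Let $G$ be its homogeneous part of degree $p$, and let $Z=G^{-1}(0)$.*

*(i) If $p\le2$, Algorithm 1 is globally convergent.*

*(ii) Let $p\ge3$, and suppose that $Z=\{0\}$ or that $\mathcal P$ is monotone on $\mathbb R^n$. For each $x\notin Z$ and $\gamma_0>0$, the method diverges from $u_{-1}=u_0=sx$ for all large $s$.*

*(iii) If $\mathcal P$ is monotone on $\mathbb R^n$, the method is globally convergent if and only if $\mathcal P$ is affine.*

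*Proof.* Condition (A1) follows from Brouwer's theorem applied to $x\mapsto P_{\mathcal D}(x-\mathcal P(x))$. Conditions (A3) and (A4) are automatic. So (i) is Theorem 3.4 with $c=0$.

For (ii), we first show that every value of $G$ is orthogonal to $Z$. This is clear if $Z=\{0\}$. If $\mathcal P$ is monotone, so is $G=\lim_{s\to\infty}s^{-p}\mathcal P(s\,\cdot)$. For $z\in Z$ we then have $\langle G(y),y-sz\rangle\ge0$ for all real $s$, whence $G(y)\perp z$.

Choose $\varepsilon\in(0,\frac12]$ such that $x$ lies in the closed cone $K=\{y:\operatorname{dist}(y,Z)\ge\varepsilon\|y\|\}$. By compactness, $\|G(y)\|$ is comparable to $\|y\|^p$ on $K$. Thus $(\mathrm L_{c_h})$ holds along $K$. The proof of Theorem 3.5 uses this condition only at the points $w_k$, so it suffices to add $w_k\in K$ to its induction.

If $w_k\in K$, then (3.2) gives

$$w_{k+1}=h\gamma_kG(w_k)+O(\gamma_kr_k^{p-1}+r_k).$$

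The main term is orthogonal to $Z$, and the relative error is $O(1/r_k+1/X_k)$. This error is uniformly small when $s$ is large, so $w_{k+1}\in K$.

For (iii), it remains to exclude monotone maps of degree exactly two. In that case $G$ would be both even and monotone, so $\langle G(x)-G(y),x-y\rangle$ would vanish identically. Its part that is linear in $y$ is $-\langle G(x),y\rangle$. This forces $G=0$, a contradiction. □

## 4 | NUMERICAL ILLUSTRATIONS

Both examples use the parameters of [1, Example 4.2]:

$$\alpha=0.25,\quad\beta=0.85,\quad\zeta=0.245,\quad\mu=0.934,\quad\gamma_0=0.32,\quad p_k=0.$$

They satisfy (1.1), and $\eta=0.397-17/37<0$. Hence $\Gamma=h=0.45325$ and $c_\Gamma=c_h\approx2.62$.

**Example 4.1.** On $\mathbb R^n$, let $\mathcal P(x)=\ell_c(\max\{e,\|x\|\})\,x$. This is the gradient of a strongly convex function, and it satisfies (A1)–(A4), $(\mathrm U_c)$ and $(\mathrm L_c)$. On every compact convex set, the method is globally convergent exactly when $c<c_h$. The threshold is thus attained by strongly convex minimization on an interval.

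Similarly, $\mathcal P(x)=x+x^3$ with $\mathcal D=[-1,1]$ satisfies conditions (c1)–(c4) of [1] as stated there. By Theorem 3.5, it has divergent orbits for every choice of parameters obeying (1.1). Those four conditions alone therefore do not ensure convergence of the self-adaptive method.

**Example 4.2.** The test problem in [1, Example 4.2] is

$$\mathcal D=[1,5]^4,\qquad\mathcal P(x)_i=\sum_{j=1}^4x_j-4\prod_{j\ne i}x_j,\qquad u_{-1}=(1,1,1,1).$$

This operator is not pseudomonotone on $\mathcal D$: it vanishes at $(1,1,1,1)$, while all its coordinates equal $-480$ at $(5,5,5,5)$. It also fails $(\mathrm L_c)$ along the coordinate axes. We therefore give a direct escape criterion.

Let $M_k$ and $m_k$ be the largest and smallest absolute values of the coordinates of $w_k$. Let $\pi_k$ be the product of the coordinates. When $\pi_k\ne0$, put

$$B_k=\frac{4h\gamma_k|\pi_k|}{M_k^2},\qquad\chi_k=\frac{M_k}{m_k},\qquad\omega_k=\frac{B_k}{\chi_k}.$$

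**Proposition 4.3.** *In Example 4.2, suppose that at some index $k$,*
$$\gamma_k\le10^{-2},\qquad M_k\ge\max\{100,\|u_{k-1}\|_\infty\},\qquad\omega_k\ge12.$$
*Then the same conditions hold at $k+1$, and $m_{k+1}\ge11M_k$. In particular, $\|w_k-v_k\|\to\infty$.*

*Proof.* We drop the index $k$ from $M,m,B,\chi,\omega,\pi,\gamma$. On $\mathcal D$ we have $\|\mathcal P\|_\infty\le500$. Hence coordinate $i$ of $h\gamma[\mathcal P(w_k)-\mathcal P(v_k)]$ differs from $-4h\gamma\pi/(w_k)_i$ by at most $h\gamma(4M+500)\le0.05M$. By (2.2), coordinate $i$ of $w_{k+1}$ differs from the same number by at most $(1-h)M+5h+0.05M\le M$.

The absolute values of these four numbers lie between $BM$ and $B\chi M$. Since $B\ge12$, we get

$$m_{k+1}\ge(B-1)M\ge11M,\qquad\chi_{k+1}\le\chi\,\frac{B+1}{B-1}.$$

Also $h\gamma\|\mathcal P(w_k)-\mathcal P(v_k)\|\le2(B\chi+1)M$ and $\|w_k-v_k\|\ge0.95M$. As $0.95\mu h/2>1/5$, this gives

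$$\gamma_{k+1}\ge\frac\gamma{5(B\chi+1)}.$$

At every index, $m^3M\le|\pi|\le mM^3$. These inequalities yield $\omega_{k+1}\ge4h\gamma_{k+1}m_{k+1}^2/\chi_{k+1}^2$ and $4h\gamma M^2\ge B\chi$. Therefore

$$\omega_{k+1}\ge\frac{\omega^2}5\cdot\frac{(B-1)^4}{B(B+1)^3}\ge\frac{\omega^2}{10}\ge12.$$

Here we used that the fraction involving $B$ is increasing and exceeds $\frac12$ at $B=12$. Finally, $\gamma_{k+1}\le\gamma$, and $\|u_k\|_\infty\le M$ by (2.2). □

Table 1 lists the first iterates for the three starting points used in [1]. Each run meets the hypotheses of Proposition 4.3 within three steps, with a wide margin over the rounding shown. The condition on $u_{k-1}$ holds because $u_{k-1}$ is a convex combination of $u_{-1},w_0,\dots,w_{k-1}$.

**TABLE 1** First iterates in Example 4.2 (rounded).

| $u_0$ | $k$ | $w_k$ | $\gamma_k$ | $\omega_k$ |
|---|---|---|---|---|
| $(1,2,3,4)$ | 1 | $(23.72,\ 57.66,\ 65.58,\ 69.54)$ | $6.16\cdot10^{-3}$ | |
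| | 2 | $-(2923,\ 1177,\ 1027,\ 964)$ | $7.82\cdot10^{-5}$ | $18.6$ |
| $(1,2,1,2)$ | 1 | $(43.80,\ 58.62,\ 43.80,\ 58.62)$ | $8.20\cdot10^{-3}$ | |
| | 2 | $-(2213,\ 1640,\ 2213,\ 1640)$ | $8.24\cdot10^{-5}$ | $297$ |
| $(3,4,3,1)$ | 1 | $(58.82,\ 64.76,\ 58.82,\ -9.05)$ | $5.98\cdot10^{-3}$ | |
| | 2 | $(403.6,\ 372.2,\ 403.6,\ -2432)$ | $1.06\cdot10^{-4}$ | |
| | 3 | $(7.01,\ 7.60,\ 7.01,\ -1.28)\cdot10^4$ | $9.03\cdot10^{-7}$ | $228$ |

All three runs therefore diverge, whereas [1, Table 3] reports termination after about 300 iterations. Our conclusion concerns the algorithm and data as printed, with the loop started at $k=0$ as its inputs require. We have not seen the code used in [1].

## 5 | CONCLUSION

On a bounded feasible set, under (A1)–(A4) and (1.1), the self-adaptive double inertial Tseng method tolerates quadratic growth of the operator and only slightly more. On the scale $r^2\exp(c\sqrt{\ln r})$, the critical constant is $c_h$ for each operator of that exact order, and $c_\Gamma$ for the class defined by the upper bound alone. Both constants depend on the inertial and relaxation parameters, and they agree when $(1-\zeta)\alpha+\zeta\beta\le\beta/(1+\beta)$.

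When $\Gamma>h$, we have no closed formula for $\Gamma$, and we have not decided the endpoint $c=c_\Gamma$. In that case we also do not know whether the operator of Theorem 3.7 can be chosen monotone on the whole space. Our convergence theorems do not cover the additive step-size rule of [1].
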